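# Contextual Bandits with Noisy Path Contexts: Dimension-Free Regret Bounds and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of contextual bandits whose context is a window of a bounded hidden signal observed in white noise. The mean rewards are then nonlinear, path-dependent filtering functionals, and the learner competes with every measurable policy of the window. When the hidden process is an unknown stationary reversible Markov process on an arbitrary state space, the minimax regret is
$$T^{\frac12+(1+o(1))\frac{\log\log\log T}{\log\log T}}.$$
No bound is needed on the dimension, the transition rates or the mixing time, and the signal and reward functions need only be bounded and measurable. When the signal is $\alpha$-Hölder, and both the signal and the rewards are otherwise arbitrary, the minimax regret is $T^{(\alpha+1)/(2\alpha+1)+o(1)}$. Boundedness of the signal alone gives linear regret. One polynomial-time algorithm, `ZakaiSig`, attains both rates. It uses weighted signature features to linearize the *unnormalized* reward, and it computes Gram matrices under Wiener measure.

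## 1 Introduction

**Contextual bandits with noisy paths.** Guo, He and Li [10] introduced a bandit problem in which the context is a recent segment of a continuous-time process and the mean reward is a nonlinear functional of that segment. Their algorithm `DisSigUCB` regresses rewards on the depth-$N$ signature. With $K$ actions and $T$ rounds, its regret is $\tilde O(d_{\rm Sig}\sqrt{KT}+\varepsilon_N\sqrt{d_{\rm Sig}}\,T)$, where $d_{\rm Sig}$ is the feature dimension and $\varepsilon_N$ the approximation error. Since $d_{\rm Sig}$ grows exponentially in $N$, the bound is sublinear only for rewards that signatures approximate extremely well. This leaves open which path-dependent rewards can be learned, and at what rate.

The applications in [10] suggest where to look. A temperature field is seen through four sensors, a sleep stage through an EEG, and the spread of a disease through hospital visits. In each case the past matters because it helps to infer a hidden state. We study the standard continuous-time model of this situation, $dX_s=h_s\,ds+dW_s$, where the signal $h$ is hidden and its law is unknown.

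**Existing work.** For general smooth functionals of a path, minimax rates are typically logarithmic [17]. Horvath et al. [11] prove sharp signature approximation rates for a class of diffusion functionals. These are polynomial in $N$, hence logarithmic in $d_{\rm Sig}$. Bertin and Klutchnikoff [5] obtain faster regression rates by assuming regularity of the Wiener chaos kernels.

Closest to our statistical model is the work of Delaigle and Meister [8]. They show that the Wiener density of i.i.d. noisy curves can be estimated at a polynomial rate by a Hermite expansion, under stretched-exponential decay of the signal covariance. They also propose comparing such densities for classification. Their upper and lower exponents differ. Gadat et al. [9] find sharp classification rates when there are just two possible signals.

Bandits with hidden Markov dynamics have been studied for finite chains in discrete time [3, 14, 22], with constants that depend on the number of states and on mixing. Table 1 lists these results. Their benchmarks differ from ours, so the rates are not directly comparable.

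*Table 1. Regret bounds. Our two rates are stated for fixed $K$ and have matching lower bounds.*

| Method | Assumption | Benchmark uses | Regret |
|---|---|---|---|
| `DisSigUCB` [10] | Reward nearly linear in the signature | Window | $\tilde O(d_{\rm Sig}\sqrt{KT}+\varepsilon_N\sqrt{d_{\rm Sig}}T)$ |
| [3] | Finite hidden chain | Current observation | $\tilde O(\sqrt T)$ |
| [22] | Finite hidden chain | Whole history | $\tilde O(T^{2/3})$ |
| [14] | Finite hidden chain, linear rewards | All contexts | $\tilde O(T^{7/8})$ |
| `ZakaiSig` | Reversible process, any state space | Window | $T^{1/2+o(1)}$ |
| `ZakaiSig` | $\alpha$-Hölder signal, any rewards | Window | $T^{(\alpha+1)/(2\alpha+1)+o(1)}$ |

**Our work.** By the Kallianpur–Striebel formula [13, 21], the mean reward is a ratio whose denominator is the same for all actions. The ratio is hard to linearize, but the numerator alone determines the best action. This leads to four results.

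- For every reversible hidden process, one universal family of $T^{o(1)}$ weighted signature features approximates the numerator to accuracy $T^{-1/2}$ (Theorem 3.1).
- `ZakaiSig` turns any such approximation into a regret bound, without estimating the denominator and without mixing or design assumptions (Theorems 5.1 and 5.2).
- The resulting rate is minimax optimal, including the constant in its second-order exponent. Regret $T^{1/2+o(1)}$ is attainable exactly when the signal-to-noise ratio is $o(\log T)$ (Theorem 6.1 and Corollary 6.1).
- For Hölder signals, arbitrary nonlinear and nonstationary rewards have the same regret exponent as the two-signal problem (Theorem 6.2).

Several tools come from earlier work. Chaos expansions of a known filter are classical [16, 19]. Piecewise polynomials on geometric meshes are standard for parabolic equations [20], as is weighted Hermite truncation for parametric equations [4]. Other weighted signatures appear in [6].

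Analyzing a separate experts problem at each context follows Neu and Olkhovskaya [18]. Our bonus adapts those of [2, 15], and our multiplier resembles Catoni's influence function [7]. The antisymmetry argument in Lemma 6.2 follows Atar and Zeitouni [1].

**Organization of the remainder of the paper.** Section 2 states the model, Section 3 constructs the features, and Section 4 gives the algorithm. Sections 5 and 6 contain the upper and lower bounds. Detailed proofs are in Appendices A–C.

**Notations.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\|v\|_V^2=v^\top Vv$. Wiener measure on the window under consideration is $\mathbb W$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb W)$. All stochastic integrals are Itô integrals.

## 2 Problem Formulation

Fix integers $d,L\ge1$, $K\ge2$ and $T>L$. The environment generates a measurable signal $h_s\in\mathbb R^d$ with $|h_s|\le B$, and rewards $r_t(a)\in[-1,1]$ for $a\in[K]$. The context process is
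$$X_s=\int_0^s h_u\,du+W_s,$$
where $W$ is a standard Brownian motion independent of $(h,r)$.

At round $t=L,\dots,T$, the learner knows $X$ on $[0,t]$ and the rewards it received earlier. It chooses $A_t$, possibly at random, and receives $r_t(A_t)$. The current window is $X^{(t)}=(X_{t-L+s}-X_{t-L})_{s\in[0,L]}$. The regret is
$$R(T)=\sup_{a^*}\ \mathbb E\sum_{t=L}^T\Big[r_t\big(a^*(X^{(t)})\big)-r_t(A_t)\Big],\tag{2.1}$$
where $a^*$ ranges over all measurable maps from paths to $[K]$. When $r_t(a)=f_a(X^{(t)})$ plus conditionally centered noise, (2.1) is the expected dynamic regret of [10]. We write $\mathfrak R_T(\mathcal C)$ for the minimax regret over a class $\mathcal C$ of environments.

A *hidden filtration* is a filtration $(\mathcal G_s)$, independent of $W$ and of the learner's randomization, for which $h$ is progressively measurable and $r_t$ is $\mathcal G_{t+1}$-measurable. The constant filtration generated by all of $(h,r)$ is always one. We consider two classes.

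**Assumption 2.1 (Markov class $\mathcal M(B,M)$, with $M\ge1$).**

(i) $h_s=h(Z_s)$ with $|h|\le B$. Here $Z$ is a progressively measurable, time-homogeneous Markov process for a hidden filtration, with measurable state space $E$ and semigroup $(P_u)$.

(ii) For measurable functions $g_a,\tilde g_a:E\to[-1,1]$,
$$\mathbb E[r_t(a)\mid\mathcal G_t]=g_a(Z_t)+\frac1L\int_{t-L}^t\tilde g_a(Z_s)\,ds.$$

(iii) Let $\mathbb B$ be either the bounded measurable functions with the supremum norm, or $L^2(\mathsf m)$ if $Z$ is stationary with law $\mathsf m$. In the operator norm of $\mathbb B$, the map $u\mapsto P_u$ is differentiable on $(0,\infty)$, and $u\|P_u'\|\le M$ for $0<u\le L$.

**Assumption 2.2 (Hölder class $\mathcal H(\alpha,B)$).** On every window, $h$ has $C^\alpha$ norm at most $B$. The joint law of $(h,r)$ is otherwise arbitrary. For $\alpha=0$ we require only $|h_s|\le B$.

**Example 2.1 (Reversible dynamics).** Let $Z$ be stationary and reversible, with a strongly continuous semigroup on $L^2(\mathsf m)$. The spectral theorem gives $u\|P'_u\|\le\sup_{x\ge0}xe^{-x}<1$, so (iii) holds with $M=1$. This includes Langevin diffusions in any dimension, stationary stochastic heat equations, and Glauber dynamics on any graph.

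**Example 2.2 (Jump processes).** A jump process with total rate at most $q$ satisfies (iii) with $M=\max(1,2qL)$. It need not be reversible or stationary.

**Example 2.3 (Rewards).** Condition (ii) covers the three types of reward in [10]. A bounded function of the hidden trajectory on $[t,t+1]$, such as a tracking error or a newsvendor loss, has conditional mean $g_a(Z_t)$. The fraction of the window spent in stage $a$ corresponds to an indicator function $\tilde g_a$.

Throughout, $B\ge B_0$ for a fixed constant $B_0>0$, and
$$\Lambda=B^2L,\qquad \ell=\log(KT),\qquad \zeta=\ell/\Lambda,\qquad \theta(\zeta)=\frac{\log\log\zeta}{\log\zeta},\qquad\lambda=(KT)^{-2}.$$
The number $\Lambda$ is the signal-to-noise ratio of a window. In statements about $\mathcal M(B,M)$, asymptotics refer to $\zeta\to\infty$, uniformly in $B\ge B_0$. This includes $T\to\infty$ with everything else fixed. Since $\zeta\le\ell/B_0^2$, we always have $\log\ell=o(\ell/\log\zeta)$.

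## 3 Linear Functional Representation of Unnormalized Rewards

Fix a hidden filtration. Define
$$\mathcal E_t(x)=\exp\Big(\int_0^Lh_{t-L+s}\cdot dx_s-\frac12\int_0^L|h_{t-L+s}|^2ds\Big),$$
$$\rho_t=\mathbb E[\mathcal E_t\mid\mathcal G_{t-L}],\qquad \nu_{a,t}=\mathbb E[r_t(a)\mathcal E_t\mid\mathcal G_{t-L}].$$
These are random elements of $L^2(\mathbb W)$ with $|\nu_{a,t}|\le\rho_t$. We call $\nu_{a,t}$ the *unnormalized reward*. The Cameron–Martin formula, applied conditionally on the hidden data, gives
$$\mathbb E[F(X^{(t)})\mid\mathcal G_{t-L}]=\int F\rho_t\,d\mathbb W,\qquad \mathbb E[r_t(a)F(X^{(t)})\mid\mathcal G_{t-L}]=\int F\nu_{a,t}\,d\mathbb W.\tag{3.1}$$
By Jensen's inequality, every mixture $\rho$ of such exponentials satisfies
$$\int\rho^p\,d\mathbb W\le e^{p(p-1)\Lambda/2},\qquad p\notin(0,1).\tag{3.2}$$

We use three standard facts about Wiener chaos [12]. Let $\Delta_k=\{0<s_1<\dots<s_k<L\}$.

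- $\mathcal E_t$ is the sum over $k\ge0$ of the iterated integrals over $\Delta_k$ of the kernels $h_{t-L+s_1}\otimes\dots\otimes h_{t-L+s_k}$.
- Different levels $k$ are orthogonal, and each iterated integral has the $L^2$ norm of its kernel.
- An element $F$ of level $k$ satisfies $\|F\|_4\le3^{k/2}\|F\|_2$ (hypercontractivity).

In particular, the level-$k$ kernel of $\nu_{a,t}$ is bounded by $B^k$, and that level has squared norm at most $\Lambda^k/k!$.

**Approximation error.** For a feature map $\Phi\in L^2(\mathbb W;\mathbb R^D)$, set
$$\varepsilon^2=\max_{a,t}\ \mathbb E\min_{\beta\in\mathbb R^D}\Big\{\|\nu_{a,t}-\langle\beta,\Phi\rangle\|_2^2+\lambda|\beta|^2\Big\}.\tag{3.3}$$
The minimizer may be random and may change from round to round.

**Remark 3.1 (Why the normalization is removed).** Let $h_s\equiv Z$ and $r_t(1)=Z$ for a uniform sign $Z$. The mean reward given the window is $\tanh(x_L)$. Its Hermite coefficients do not decay geometrically, since otherwise it would be entire. Depth-$N$ signature coordinates lie in the levels up to $N$. Hence, even here, their error in approximating the reward does not decay like a power of $d_{\rm Sig}$. The numerator $e^{-L/2}\sinh(x_L)$ has factorially decaying coefficients.

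**Multiscale signature.** The hidden process may move on arbitrarily short time scales, so we resolve the gaps between integration times on a geometric mesh. On $\Delta_k$ let $u_j=s_{j+1}-s_j$ for $j=0,\dots,k$, with $s_0=0$ and $s_{k+1}=L$. For $m\in\mathbb Z$ and integers $p\ge0$, put
$$c_m=\Big(1+\frac1{3e^2M}\Big)^m,\qquad\psi_{m,p}(v)=\mathbf 1\{c_m\le v<c_{m+1}\}\Big(\frac{v-c_m}{c_{m+1}-c_m}\Big)^p.$$

**Definition 3.1.** The multiscale signature of depth $N$ and resolution $S$ has coordinates
$$\Phi_{\mathbf i,\mathbf m,\mathbf p}(x)=\sqrt{\frac{k!}{L^k}}\int_{\Delta_k}\prod_{j=0}^k\psi_{m_j,p_j}\Big(\frac{(k+1)u_j}{L}\Big)\,dx^{i_1}_{s_1}\cdots dx^{i_k}_{s_k},$$
indexed by $0\le k\le N$, $\mathbf i\in[d]^k$, $\sum_j|m_j|\le S$ and $\sum_jp_j\le S$.

**Theorem 3.1 (Markov signals).** Fix $d$ and $M$. For large $\zeta$ there are $N=(1+o(1))\ell/\log\zeta$ and $S=O(\ell)$ such that the multiscale signature satisfies
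$$D\le(KT)^{(2+o(1))\theta(\zeta)},\qquad \varepsilon^2\le\frac1{KT}\quad\text{for every environment in }\mathcal M(B,M).$$

**Theorem 3.2 (Hölder signals).** Fix $d,L,B$ and $\alpha>0$, and use the constant hidden filtration. As $Q\to\infty$, there is an explicit orthonormal family of iterated integrals, with piecewise polynomial kernels and levels at most $\log_2Q$, such that
$$\lfloor Q\rfloor\le D\le Q^{1+o(1)},\qquad\varepsilon^2\le Q^{-2\alpha+o(1)}+\lambda e^\Lambda\quad\text{for every environment in }\mathcal H(\alpha,B).$$

Both theorems are proved in Appendix A.

## 4 `ZakaiSig` Algorithm

The algorithm keeps a weight $w_a(x)$ for every action $a$ and path $x$. It plays $a$ with probability $\pi_{a,t}(x)=w_a(x)/\sum_{a'}w_{a'}(x)$.

**Estimating the unnormalized reward.** Define the Gram matrix under Wiener measure,
$$\Sigma_{a,t}=\int\pi_{a,t}\,\Phi\Phi^\top d\mathbb W.$$
If $\nu_{a,t}=\langle\beta,\Phi\rangle$, then by (3.1) the observable vector $\mathbf 1\{A_t=a\}r_t(a)\Phi(X^{(t)})$ has conditional mean $\Sigma_{a,t}\beta$. The unknown law of the context has cancelled. The algorithm uses any positive definite matrix $V_{a,t}$ with
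$$\Sigma_{a,t}\preceq V_{a,t}\preceq\Sigma_{a,t}+\lambda I.\tag{4.1}$$

**Selecting actions.** The features are unbounded, so we replace exponential weights by a quadratic multiplier, which is always at least $3/4$. A bonus compensates for the variance and bias of the estimates. The parameters are
$$\bar\rho=\exp\big(8\Lambda+4\sqrt{\Lambda\log T}\big),\qquad\eta=(\bar\rho KDT)^{-1/2}.$$

> **Algorithm 1: `ZakaiSig`$(\Phi)$**
>
> Run a separate copy for each residue class of $t$ modulo $L+1$. Each copy starts from $w_a\equiv1$ and does the following at each of its rounds.
>
> 1. Form $\pi_{a,t}$ and compute $V_{a,t}$ satisfying (4.1) for all $a$.
> 2. Observe $X^{(t)}$, draw $A_t$ from $\pi_{\cdot,t}(X^{(t)})$, and receive $r_t(A_t)$.
> 3. Set $\hat\beta_{a,t}=\mathbf 1\{A_t=a\}\,r_t(A_t)\,V_{a,t}^{-1}\Phi(X^{(t)})$.
> 4. Multiply $w_a(x)$ by $m_{a,t}(x)=1+z_{a,t}(x)+z_{a,t}(x)^2+b_{a,t}(x)$, where
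> $$z_{a,t}(x)=\eta\langle\hat\beta_{a,t},\Phi(x)\rangle,\qquad b_{a,t}(x)=2\eta^2\bar\rho\Big(\|\Phi(x)\|^2_{V_{a,t}^{-1}}+\frac{D}{\pi_{a,t}(x)}\Big).$$

**Computation.** Storing the pairs $(\hat\beta_{a,s},V_{a,s}^{-1})$ lets us evaluate $\pi_{\cdot,t}(x)$ from $\Phi(x)$ in $O(KTD^2)$ operations. To obtain $V_{a,t}$, average $\pi_{a,t}\Phi\Phi^\top$ over $n$ freshly simulated Brownian paths and add $\lambda I/2$.

Our features have $L^2$ norm at most one. If their levels are at most $N$, then $\int|\Phi|^4d\mathbb W\le9^ND^2$. By Chebyshev's inequality in the Frobenius norm, $n=\lceil4\cdot9^ND^2KT^2/\lambda^2\rceil$ ensures (4.1) for all $a,t$ with probability at least $1-1/T$. In both applications below the running time is therefore polynomial in $K$ and $T$. Here we count arithmetic operations and exact evaluations of features on observed or simulated paths.

## 5 Regret Analysis of `ZakaiSig`

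### 5.1 Regret bound

**Theorem 5.1.** For any environment, hidden filtration and feature map for which (4.1) holds in all rounds with probability at least $1-1/T$,
$$R(T)\le\sqrt{\bar\rho KDT}\,\Big((L+1)\log K+11+\frac{KT\varepsilon^2}{D}\Big).$$

**Theorem 5.2 (Regret of `ZakaiSig`).**

(i) Fix $d$ and $M$. With the features of Theorem 3.1, uniformly over $\mathcal M(B,M)$,
$$R(T)\le(KT)^{\frac12+(1+o(1))\theta(\zeta)}.$$

(ii) Fix $d,K,L,B$ and $\alpha>0$. With the features of Theorem 3.2 and $Q=T^{1/(2\alpha+1)}$, uniformly over $\mathcal H(\alpha,B)$,
$$R(T)\le T^{\frac{\alpha+1}{2\alpha+1}+o(1)}.$$

**Remark 5.1.** In (i), the learner knows only $d,K,L,T,B,M$. The hidden process need not be ergodic or identifiable. For fixed $B$, the window may grow as long as $L=o(\log T)$.

**Remark 5.2 (The ordinary signature).** For Example 2.2 with $q,B,L$ fixed, the ordinary time-augmented signature of depth $O(\ell/\log\ell)$ suffices. It gives $R(T)\le\sqrt{KT}\,e^{O(\ell/\log\ell)}$; see Appendix A.3.

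The proof of Theorem 5.1 has three steps. We remove rare windows on which $\rho_t$ is large, bound the bias and variance of the estimates, and control one update. The lemmas are proved in Appendix B.

**Lemma 5.1 (Truncation).** Almost surely, $\int\rho_t^2\,\mathbf 1\{\rho_t>\bar\rho\}\,d\mathbb W\le T^{-2}$.

Define a *modified run* as follows. Replace $r_t(a)$ by $r_t(a)\mathbf 1\{\rho_t(X^{(t)})\le\bar\rho\}$, and replace any $V_{a,t}$ violating (4.1) by $\Sigma_{a,t}+\lambda I$. The unnormalized rewards of this run are $\tilde\nu_{a,t}=\nu_{a,t}\mathbf 1\{\rho_t\le\bar\rho\}$.

Let $\mathbb E_t$ condition on $\mathcal G_{t-L}$, on $W$ up to time $t-L$, and on the random seeds used by the current copy before step 2. That copy last played at time $t-L-1$, so $\pi_{a,t}$ and $V_{a,t}$ are fixed under $\mathbb E_t$. Moreover, (3.1) holds for $\mathbb E_t$. The next two lemmas concern the modified run, and we omit the index $t$.

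**Lemma 5.2 (Variance and bias).** Let $\Delta_a=\langle\mathbb E_t\hat\beta_a,\Phi\rangle-\tilde\nu_a$. Then
$$\mathbb E_tz_a(x)^2\le\eta^2\bar\rho\,\|\Phi(x)\|^2_{V_a^{-1}},\qquad\mathbb E\int\pi_a\Delta_a^2\,d\mathbb W\le2(\varepsilon^2+T^{-2}).$$

**Lemma 5.3 (One update).** Suppose $\eta\bar\rho\le1/2$, and put $e_a=\pi_a\Delta_a^2/(4\bar\rho D)$. For almost every $x$,
$$\mathbb E_t\log m_a\ge\eta\tilde\nu_a-e_a,\qquad\mathbb E_t\log\sum_a\pi_am_a\le\sum_a\pi_a\Big(\eta\tilde\nu_a+\frac32b_a\Big)+\sum_ae_a.$$

**Proof of Theorem 5.1.** Since $R(T)\le2T$, we may assume $\eta^{-1}\le T$. Then $K\le T$ and $\eta\bar\rho=\eta^{-1}/(KDT)\le1/2$. By Lemma 5.1, the true and modified runs agree outside an event of probability $2/T$. Their regrets therefore differ by at most $8\le4/\eta$.

Fix a policy $a^*$ and a path $x$. In each copy, the final weight of $a^*(x)$ is at most the total final weight. Summing over copies gives
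$$\sum_t\log m_{a^*(x),t}(x)\le(L+1)\log K+\sum_t\log\sum_a\pi_{a,t}(x)m_{a,t}(x).$$
Take expectations, apply Lemma 5.3, and integrate over $x$ with respect to $\mathbb W$. By (3.1), the terms containing $\tilde\nu$ sum to $\eta\tilde R$, where $\tilde R$ is the modified regret against $a^*$. The bonuses satisfy
$$\sum_a\int\pi_ab_a\,d\mathbb W=2\eta^2\bar\rho\sum_a\big(\operatorname{tr}(V_a^{-1}\Sigma_a)+D\big)\le4\eta^2\bar\rho KD.$$
Together with Lemma 5.2, this yields
$$\eta\tilde R\le(L+1)\log K+6\eta^2\bar\rho KDT+\frac{KT(\varepsilon^2+T^{-2})}{\bar\rho D}\le(L+1)\log K+7+\frac{KT\varepsilon^2}D.$$
Adding the difference between the runs proves the theorem. ∎

**Proof of Theorem 5.2.** In (i), we have $KT\varepsilon^2\le1$, $\log\bar\rho=O(\ell/\sqrt\zeta)$ and $(L+1)\log K=O(\ell^2)$. Thus all factors in Theorem 5.1 other than $\sqrt{KDT}$ are $e^{o(\ell\theta(\zeta))}$. In (ii), both $\bar\rho$ and $T\varepsilon^2/D$ are at most $T^{o(1)}$, so $R(T)\le\sqrt{QT}\,T^{o(1)}$. ∎

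## 6 Minimax Optimality

Throughout this section $d,K,L,M$ are fixed.

**Theorem 6.1 (Markov signals).** As $\zeta\to\infty$,
$$\mathfrak R_T(\mathcal M(B,M))=T^{\frac12+(1+o(1))\theta(\zeta)}.$$
In particular, for fixed $B$,
$$\mathfrak R_T(\mathcal M(B,M))=\sqrt T\,\exp\Big((1+o(1))\frac{\log T\,\log\log\log T}{\log\log T}\Big).$$
The lower bound holds for finite stationary reversible chains, even if the learner knows the chain and the function $h$ and observes the rewards of all actions.

**Corollary 6.1 (Signal-to-noise threshold).** Let $B=B_T\ge B_0$. Then $\mathfrak R_T(\mathcal M(B,M))=T^{1/2+o(1)}$ if and only if $B^2=o(\log T)$.

*Proof.* Sufficiency is Theorem 6.1. Conversely, suppose $B^2\ge c\log T$ along a subsequence. The class grows with $B$, so we may reduce $B$ until $\zeta$ equals a large constant $\zeta_0$. By the uniformity in Theorem 6.1, the regret is then at least $T^{1/2+\theta(\zeta_0)/2}$. ∎

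**Theorem 6.2 (Hölder signals).** For fixed $B$ and $\alpha\ge0$, we have $\mathfrak R_T(\mathcal H(\alpha,B))\ge c\,T^{(\alpha+1)/(2\alpha+1)}$ for some $c>0$. Hence the exponent in Theorem 5.2(ii) is optimal. Moreover, the minimax regret is linear if condition (iii) is dropped from Assumption 2.1.

Theorem 6.2 uses a classical hypercube argument in the two-signal model of [9] and is proved in Appendix C.4. The rest of this section proves Theorem 6.1.

### 6.1 Design of the hard instances

We need many independent directions for the unnormalized reward. We must also control what later observations reveal about the state that produced a past reward. Our chain transmits a sign through $k$ stages, each with one of $J$ decay rates. The choice of rates does not affect the law of the observations.

Fix $\vartheta\in(0,1)$ and set
$$k=\Big\lfloor\frac{\vartheta\ell}{\log\zeta}\Big\rfloor,\quad J=\Big\lfloor\Big(\frac{\log\zeta}{\log\log\zeta}\Big)^2\Big\rfloor,\quad D_0=J^{k-1},\quad\gamma=10\ell,\quad\mu_m=4\gamma e^{m/\sqrt J}\ \ (m\in[J]).$$
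Then
$$B^2+\log\ell=o(k),\qquad k\sqrt J=o(\ell),\qquad k=o(\log D_0),\qquad\log D_0=(2\vartheta+o(1))\,\ell\,\theta(\zeta).\tag{6.1}$$

A state is a triple $(p,\sigma,w)$. The *position* $p$ lies on the cycle $1,2,\dots,2k+1$. The *bits* are $\sigma\in\{\pm1\}^k$, and the *type* is $w=(w_2,\dots,w_k)\in[J]^{k-1}$. All resampling is uniform, and there are three kinds of transition.

(a) At rate $\gamma$, resample the whole state.

(b) For each neighbor $p'$ of $p$, move to $p'$ at rate $\gamma$. If one of $p,p'$ equals $2j$, then with probability $1/2$ keep $\sigma_j$ and resample the other bits. In all other cases resample every bit. Resample $w$ if $1\in\{p,p'\}$, and keep it otherwise.

(c) At position $2j$ with $j\ge2$, replace $\sigma$ by $-\sigma$ at rate $\mu_{w_j}/2$.

The rates are symmetric, so the chain is reversible for the uniform law $\mathsf m$. By (a), its spectral gap is at least $\gamma$. We run it in stationarity and extend $Z$ and $W$ to all real times.

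Put $\sigma_0=1$. The signal is $h=B\sigma_{j-1}\sigma_j$ at position $2j-1$ for $j\in[k]$, and is zero elsewhere. If $d>1$, the remaining coordinates carry no signal and can be ignored. For $\omega\in[-1,1]^{D_0}$ let
$$g_\omega(p,\sigma,w)=\omega_w\,\sigma_k\,\mathbf 1\{p=2k+1\}.$$
Given $Z$, the rewards $r_t(1)\in\{\pm1\}$ are independent with means $g_\omega(Z_t)$. All other actions earn zero. These environments belong to $\mathcal M(B,1)$, with $\mathcal G_s$ generated by $Z$ up to time $s$ and the rewards up to time $s-1$. The law of $X$ does not depend on $\omega$.

Write $Y_t$ for the increment path of $X$ on $[t-1,t]$, and $Y_t^+$ for its increment path on $[t,\infty)$. Let $I_t$ indicate that $Z_t$ has position $2k+1$. Let $\mathcal E$ be the likelihood exponential on $[0,1]$, and define
$$\nu_\omega=\mathbb E[g_\omega(Z_1)\mathcal E],\qquad\rho_\circ=\mathbb E[I_1\mathcal E].$$
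Then $\mathbb E[g_\omega(Z_t)\mid Y_t,I_t]=I_t\,\nu_\omega(Y_t)/\rho_\circ(Y_t)$. Applying (3.2) to $(2k+1)\rho_\circ$ gives $\|1/\rho_\circ\|_4\le e^{O(k)}$.

### 6.2 Lower bound

The following lemmas hold for large $\zeta$ and are proved in Appendix C.

**Lemma 6.1 (Many directions).** There is $\delta_0=e^{-(\vartheta/2+o(1))\ell}$ such that, for all $\omega\in\mathbb R^{D_0}$,
$$\|\nu_\omega\|_2\ge\delta_0\max_w|\omega_w|,\qquad\|\nu_\omega\|_4\le4\cdot3^k\|\nu_\omega\|_2.$$

**Lemma 6.2 (Forgetting).** If $f:E\to[-1,1]$ vanishes off position $2k+1$, then
$$\mathbb E\Big|\mathbb E[f(Z_t)\mid Z_{t-1},Y_t,I_t]-\mathbb E[f(Z_t)\mid Y_t,I_t]\Big|\le T^{-2}.$$

**Lemma 6.3 (Information from the future).** For $\omega\in[-1,1]^{D_0}$, the variable $U_t=\mathbb E[g_\omega(Z_t)\mid Z_{t-1},Y_t,I_t,Y_t^+]$ satisfies
$$\mathbb EU_t^2\le24\int\frac{\nu_\omega^2}{\rho_\circ}\,d\mathbb W+72\,T^{-2}.$$

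**Proof of Theorem 6.1.** The upper bound is Theorem 5.2(i).

*The prior.* By Lemma 6.1, the space $\{\nu_\omega:\omega\in\mathbb R^{D_0}\}$ has dimension $D_0$. Choose an orthonormal basis $(\varphi_j)$ of it and independent uniform signs $(\xi_j)$. Define $\omega$ by
$$\nu_\omega=\frac{\delta}{\sqrt{D_0}}\sum_j\xi_j\varphi_j,\qquad\delta^2=\frac{D_0e^{-C_1k}}T,$$
where $C_1$ is a large constant. Since $\delta=T^{-1/2+o(1)}\le\delta_0$, Lemma 6.1 gives $\omega\in[-1,1]^{D_0}$.

*The oracle.* We have $\int\nu_\omega\,d\mathbb W=\mathbb Eg_\omega(Z_1)=0$. By Hölder's inequality, the policy that plays action 1 exactly when $\nu_\omega(Y_t)>0$ earns, per round,
$$\frac12\|\nu_\omega\|_1\ge\frac{\|\nu_\omega\|_2^3}{2\|\nu_\omega\|_4^2}\ge\frac{\delta}{32\cdot9^k}.\tag{6.2}$$

*The information.* A sign with mean $u$ has relative entropy at most $u^2$ with respect to a fair sign. The path $X$ is independent of $\xi$. The chain rule therefore gives
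$$\mathsf I(\xi;X,r_L,\dots,r_T)\le\sum_t\mathbb E\Big[\mathbb E[g_\omega(Z_t)\mid X,r_{<t},\xi]^2\Big]\le\sum_t\mathbb EU_t^2\le e^{O(k)}T\delta^2+\frac{72}T,$$
where $\mathsf I$ is mutual information. The second inequality conditions further on $(Z_{t-1},I_t)$ and uses the Markov property. The third uses Lemmas 6.1 and 6.3 with $\int\nu_\omega^2/\rho_\circ\le\|\nu_\omega\|_4^2\|1/\rho_\circ\|_2$.

Let $\mathcal F_t$ be generated by $X$ up to time $t-1$, the rewards $r_{<t}$, the state $Z_{t-1}$ and the learner's random seed. Revealing $Z_{t-1}$ adds at most $\log|E|=o(\ell)$ to the information. By (6.1), $\mathsf I(\xi;\mathcal F_t)\le D_0e^{O(k)-C_1k}$.

Pinsker's inequality and the independence of the signs give $\sum_j\mathbb E\big[\mathbb E[\xi_j\mid\mathcal F_t]^2\big]\le2\,\mathsf I(\xi;\mathcal F_t)$. Hence $\hat\nu_t=\mathbb E[\nu_\omega\mid\mathcal F_t]$ satisfies
$$\mathbb E\|\hat\nu_t\|_2^2\le\delta^2e^{O(k)-C_1k}.\tag{6.3}$$

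*The learner.* The action $A_t$ is determined by $\mathcal F_t$ and $Y_t$. By the Markov property and Lemma 6.2,
$$\mathbb E\,r_t(A_t)\le\mathbb E\Big[\mathbf 1\{A_t=1\}\,I_t\,\frac{\nu_\omega(Y_t)}{\rho_\circ(Y_t)}\Big]+T^{-2}.$$
Given $\mathcal F_t$, the pair $(Y_t,I_t)$ is independent of $\xi$, so we may replace $\nu_\omega$ by $\hat\nu_t$. By (3.2), the conditional density of $Y_t$ has $L^4$ norm at most $e^{3B^2/2}$. Hölder's inequality and (6.3) give
$$\mathbb E\,r_t(A_t)\le e^{3B^2/2}\,\|1/\rho_\circ\|_4\,\mathbb E\|\hat\nu_t\|_2+T^{-2}\le\delta\,e^{O(k)-C_1k/2}+T^{-2}.$$
The implied constants do not depend on $C_1$. For large $C_1$, the right side is at most half of the lower bound in (6.2). Some $\omega$ therefore has
$$R(T)\ge\sqrt{D_0T}\,e^{-O(k)}=T^{\frac12+(\vartheta+o(1))\theta(\zeta)}.$$
Letting $\vartheta\uparrow1$ completes the proof. ∎

## 7 Conclusion

When path dependence comes from noisy observation of a hidden signal, the unnormalized reward admits an efficient linear representation. This gives minimax regret $T^{1/2+o(1)}$ for reversible hidden dynamics of any dimension. It also gives a sharp polynomial exponent for Hölder signals with arbitrary rewards.

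The results concern expected regret against window policies, and they require a bounded signal and independent white noise. The $o(1)$ terms decay slowly, and we make no claim about performance at practical horizons. Unbounded signals, policies that use the whole history, and actions that influence the hidden process are not treated here.

## A Detailed Proofs in Section 3

### A.1 Proof of Theorem 3.1

Constants $c,C>0$ depend only on $d$ and $M$.

*The kernels.* Regard bounded functions as multiplication operators, and put $\tilde P_u=L^{-1}\int_0^uP_v\,\tilde g_a\,P_{u-v}\,dv$. By the Markov property, the kernel of $\nu_{a,t}$ for the word $\mathbf i\in[d]^k$ is $\kappa_{\mathbf i}(u)$ evaluated at $Z_{t-L}$, where
$$\kappa_{\mathbf i}(u)=P_{u_0}h^{i_1}P_{u_1}\cdots h^{i_k}P_{u_k}g_a+\sum_{j=0}^kP_{u_0}h^{i_1}\cdots\tilde P_{u_j}\cdots h^{i_k}P_{u_k}1.\tag{A.1}$$
In the $j$th summand, $\tilde P_{u_j}$ replaces $P_{u_j}$. For either choice of $\mathbb B$, we have $\|P_u\|\le1$ and $\mathbb E F(Z_s)^2\le\|F\|_{\mathbb B}^2$.

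*Expansion of one gap.* Repeated differentiation of $P_{u+v}=P_uP_v$ gives $P_u^{(p)}=(P'_{u/p})^p$. Hence $\|P_u^{(p)}\|\le p!\,(eM/u)^p$ for $u\le L$. If $u=v(1+y)\le L$ with $v>0$ and $0\le eMy<1$, Taylor's formula yields
$$P_u=\sum_{p\ge0}y^pQ_p(v),\qquad\|Q_p(v)\|\le(eM)^p.$$
Next write $\tilde P_u=(1+y)(v/L)\int_0^1P_{su}\,\tilde g_a\,P_{(1-s)u}\,ds$ and expand both factors. The coefficient of $y^p$ has norm at most $(2p+1)(eM)^p\le(3eM)^p$.

On the cell $c_m\le(k+1)u/L<c_{m+1}$, expand at the left endpoint. There $y^p=(3e^2M)^{-p}\psi_{m,p}((k+1)u/L)$. Substituting in (A.1), we obtain on $\Delta_k$
$$\kappa_{\mathbf i}(u)=\sum_{\mathbf m,\mathbf p}\Theta_{\mathbf i,\mathbf m,\mathbf p}\prod_{j=0}^k\psi_{m_j,p_j}(v_j),\qquad\|\Theta_{\mathbf i,\mathbf m,\mathbf p}\|_{\mathbb B}\le(k+2)B^ke^{-\sum_jp_j},$$
where $v_j=(k+1)u_j/L$. For each $u$, only one $\mathbf m$ contributes. In (3.3) we take the coefficients $\beta_{\mathbf i,\mathbf m,\mathbf p}=\sqrt{L^k/k!}\;\Theta_{\mathbf i,\mathbf m,\mathbf p}(Z_{t-L})$. They satisfy $\mathbb E|\beta|^2\le4De^{4\Lambda}$.

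*Discarded degrees.* We have
$$\sum_{\mathbf p:\ \sum p_j>S}e^{-\sum p_j}\le e^{-S/2}(1-e^{-1/2})^{-(k+1)}\le3^{k+1}e^{-S/2}.$$
The expected squared error on the retained cells is therefore at most
$$e^{-S}\sum_kd^k(k+2)^29^{k+1}\frac{\Lambda^k}{k!}\le Ce^{C\Lambda-S}.$$

*Discarded cells.* Give $\Delta_k$ the uniform law. Use $e^{|\log v|/2}\le v^{-1/2}e^v$, the identity $\sum_jv_j=k+1$, and Dirichlet's integral. They give
$$\mathbb E\,e^{\frac12\sum_j|\log v_j|}\le e^{k+1}(k+1)^{-\frac{k+1}2}\,\frac{k!\,\Gamma(1/2)^{k+1}}{\Gamma((k+1)/2)}\le C^{k+1}.$$
Since $|m_j|\le1+C|\log v_j|$, the region $\sum_j|m_j|>S$ has probability at most $C^{k+1}e^{-cS}$. The kernel is bounded by $B^k$, so these regions contribute at most $Ce^{C\Lambda-cS}$ in total.

*Discarded levels.* For $N\ge\Lambda$, they contribute at most $\sum_{k>N}\Lambda^k/k!\le(e\Lambda/N)^N$.

The three errors are orthogonal. Hence
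$$\varepsilon^2\le(e\Lambda/N)^N+Ce^{C\Lambda}\big(e^{-cS}+\lambda D\big).$$
Choose $N=\lceil(1+(\log\zeta)^{-1/2})\,\ell/\log\zeta\rceil$ and $S=\lceil2\ell/c\rceil$. Counting indices gives
$$D\le(N+1)(2d)^{N+1}\binom{S+N+1}{N+1}^2.$$
Since $S/N=O(\log\zeta)$, we get $\log D\le2N\log\log\zeta+O(N)=(2+o(1))\,\ell\,\theta(\zeta)$.

Finally, $\log(N/(e\Lambda))\ge\log\zeta-\log\log\zeta-1$, so the first error term is at most $e^{-\ell-1}$ for large $\zeta$. The second is at most $e^{-2\ell+o(\ell)}$. Thus $\varepsilon^2\le e^{-\ell}$. ∎

### A.2 Proof of Theorem 3.2

Consider the nested spaces of $\mathbb R^d$-valued piecewise polynomials of degree less than $\lceil\alpha\rceil$ on the dyadic partitions of $[0,L]$. Orthonormalizing them in order gives a basis $(e_j)_{j\ge1}$. Let $a_j$ be the coefficients of the signal on a window. Taylor's theorem gives $\sum_{j>n}a_j^2\le Cn^{-2\alpha}$. Hence $\sum_j(j+1)^{2s}a_j^2\le C_s$ for every $0<s<\alpha$.

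For finitely supported multi-indices $\mathbf n$, let
$$\Phi_{\mathbf n}(x)=\prod_j\frac{\mathrm{He}_{n_j}\big(\int e_j\cdot dx\big)}{\sqrt{n_j!}},\qquad\langle\mathbf n\rangle=\prod_j(j+1)^{n_j},$$
where $\mathrm{He}_n$ are the monic Hermite polynomials. The $\Phi_{\mathbf n}$ are orthonormal iterated integrals of level $\sum_jn_j\le\log_2\langle\mathbf n\rangle$.

Keep those with $\langle\mathbf n\rangle\le Q$. Levels zero and one already supply $\lfloor Q\rfloor$ of them. For every $u>1$,
$$D\le Q^u\sum_{\mathbf n}\langle\mathbf n\rangle^{-u}=Q^u\prod_{j\ge1}\big(1-(j+1)^{-u}\big)^{-1}=C_uQ^u.$$

With the constant filtration, $\nu_{a,t}=r_t(a)\mathcal E_t$. By the Hermite generating function, $\mathcal E_t$ has coefficients $\prod_ja_j^{n_j}/\sqrt{n_j!}$. Their squares sum to at most $e^\Lambda$. The discarded squares sum to at most
$$Q^{-2s}\sum_{\mathbf n}\prod_j\frac{\big((j+1)^{2s}a_j^2\big)^{n_j}}{n_j!}\le Q^{-2s}e^{C_s}.$$
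Let $u\downarrow1$ and $s\uparrow\alpha$. ∎

### A.3 The ordinary signature for jump processes

In Example 2.2 the generator has norm at most $2q$. The power series of (A.1) in $(u_0,\dots,u_k)$ is therefore majorized by $B^k(1+\sum_ju_j/L)\,e^{2q\sum_ju_j}$. On $\Delta_k$, the terms of total degree above $N$ sum to at most $2B^k\sum_{n\ge N}(2qL)^n/n!$.

Take $N=\lceil2\ell/\log\ell\rceil$. In Definition 3.1, use the weights $\prod_j(u_j/L)^{p_j}$ with $k\le N$ and $\sum_jp_j\le N$. Then $D=e^{O(N)}$, the coefficients are uniformly bounded, and $\varepsilon^2\le e^{-(2-o(1))\ell}$.

Each feature is a multiple of the Itô signature coordinate of the word $0^{p_0}i_10^{p_1}\cdots i_k0^{p_k}$, where $0$ denotes time. It is thus a linear functional of the Stratonovich signature of depth $2N$. Theorem 5.1 now gives Remark 5.2. ∎

## B Detailed Proofs in Section 5

### B.1 Proof of Lemma 5.1

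Let $p=\log\bar\rho/(4\Lambda)\ge2$. By (3.2), the integral is at most
$$\bar\rho^{-p}\int\rho_t^{p+2}d\mathbb W\le\bar\rho^{-p}e^{2p^2\Lambda}=e^{-(\log\bar\rho)^2/(8\Lambda)}\le T^{-2}.\qquad∎$$

### B.2 Proof of Lemma 5.2

The modified reward vanishes where $\rho_t>\bar\rho$. By (3.1) and (4.1),
$$\mathbb E_tz_a(x)^2\le\eta^2\bar\rho\;\Phi(x)^\top V_a^{-1}\Sigma_aV_a^{-1}\Phi(x)\le\eta^2\bar\rho\,\|\Phi(x)\|_{V_a^{-1}}^2.$$
Also $\mathbb E_t\hat\beta_a=V_a^{-1}\int\pi_a\tilde\nu_a\Phi\,d\mathbb W$. This vector minimizes
$$\beta\mapsto\int\pi_a\big(\langle\beta,\Phi\rangle-\tilde\nu_a\big)^2d\mathbb W+\beta^\top(V_a-\Sigma_a)\beta.$$
Since $\pi_a\le1$ and $0\preceq V_a-\Sigma_a\preceq\lambda I$, it follows that
$$\int\pi_a\Delta_a^2\,d\mathbb W\le\min_\beta\big\{\|\tilde\nu_a-\langle\beta,\Phi\rangle\|_2^2+\lambda|\beta|^2\big\}.$$
Lemma 5.1 gives $\|\tilde\nu_a-\nu_a\|_2^2\le T^{-2}$, and the claim follows from (3.3). ∎

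### B.3 Proof of Lemma 5.3

We have $\mathbb E_tz_a=\eta\tilde\nu_a+\eta\Delta_a$ and $\eta|\Delta_a|\le\eta^2\bar\rho D/\pi_a+e_a$. With Lemma 5.2, this gives
$$\mathbb E_tz_a^2+\eta|\Delta_a|\le b_a/2+e_a.\tag{B.1}$$
The upper bound follows from (B.1) and $\log u\le u-1$.

For the lower bound, note that $\log(1+z+z^2)\ge z-z^2$ for all real $z$. For $z\ge0$ this follows from $\log(1+z)\ge z-z^2/2$, and for $z\le0$ from $e^z\le1+z+z^2$. By concavity, for $b\ge0$,
$$\log(1+z+z^2+b)\ge\log(1+b)+\frac{\log(1+z+z^2)}{1+b}\ge\frac{b+z-z^2}{1+b}.$$
Taking expectations and using (B.1),
$$\mathbb E_t\log m_a\ge\frac{b_a/2+\eta\tilde\nu_a}{1+b_a}-e_a\ge\eta\tilde\nu_a-e_a.$$
The last step holds because $\eta\tilde\nu_a\le\eta\bar\rho\le1/2$. ∎

## C Detailed Proofs in Section 6

### C.1 Proof of Lemma 6.1

By linearity, assume $\max_w|\omega_w|=1$. The level-$k$ kernel of $\nu_\omega$ is the restriction to $\{\sum_ju_j\le1\}$ of
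$$\kappa(u)=\langle1,\,hP_{u_1}h\cdots hP_{u_k}g_\omega\rangle_{\mathsf m},\qquad u\in\mathbb R_+^k.$$

*Computing the kernel.* Let $\mathcal V_j$ consist of the functions $\sigma_jf(p,w)$ supported on the positions $2j-1,2j,2j+1$. The generator preserves $\mathcal V_j$. For $j\ge2$ and fixed $w$, it acts there as $-H_{\mu_{w_j}}$, where
$$H_\mu=\begin{pmatrix}3\gamma&-\gamma/2&0\\-\gamma/2&3\gamma+\mu&-\gamma/2\\0&-\gamma/2&3\gamma\end{pmatrix}.$$
On $\mathcal V_1$, the average over $w$ evolves by $-H_0$.

Multiplication by $h$ sends the component at position $2j-1$ into $\mathcal V_{j-1}$, or to a function free of bits if $j=1$. It sends the component at position $2j+1$ into $\mathcal V_{j+1}$, or to zero if $j=k$. It annihilates the middle component.

Now $g_\omega\in\mathcal V_k$, and all functions in the spaces $\mathcal V_j$ have mean zero. So each of the $k$ multiplications must lower the index. With $q_\mu(u)=(e^{-uH_\mu})_{13}$, we obtain
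$$\kappa(u)=\frac{B^k}{(2k+1)D_0}\sum_w\omega_w\,q_0(u_1)\prod_{j=2}^kq_{\mu_{w_j}}(u_j).\tag{C.1}$$

*Separating the types.* Inverting $sI+H_\mu$ gives the Laplace transform
$$\hat q_\mu(s)=\frac{\gamma^2}{4a^2}\cdot\frac1{\mu+a-\gamma^2/(2a)},\qquad a=s+3\gamma.$$
For $m\in[J]$, choose $a_m\in[\mu_m,2\mu_m]$ with $a_m-\gamma^2/(2a_m)=\mu_m$. Put $s_m=a_m-3\gamma\ge\gamma$. The matrix $\hat Q=(\hat q_{\mu_n}(s_m))_{m,n}$ then equals $\operatorname{diag}(\gamma^2/(4a_m^2))\,\mathsf C$, where $\mathsf C_{mn}=1/(\mu_m+\mu_n)$ is positive definite. Cauchy's determinant formula gives
$$(\mathsf C^{-1})_{mm}=2\mu_m\prod_{n\ne m}\coth^2\Big(\frac{|m-n|}{2\sqrt J}\Big)\le2\mu_J\exp\Big(8\sqrt J\int_0^\infty\log\coth x\,dx\Big)=\gamma e^{O(\sqrt J)}.$$
Since $\|\mathsf C^{-1}\|\le\operatorname{tr}\mathsf C^{-1}$, the least singular value of $\hat Q$ is at least $\gamma^{-1}e^{-O(\sqrt J)}$. Also $\hat q_0(\gamma)\ge1/(256\gamma)$.

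By (C.1), the Laplace transforms of $\kappa$ at the $D_0$ points $(\gamma,s_{m_2},\dots,s_{m_k})$ form the vector
$$\frac{B^k\hat q_0(\gamma)}{(2k+1)D_0}\,\hat Q^{\otimes(k-1)}\omega.$$
By Cauchy–Schwarz, each entry is at most $(2\gamma)^{-k/2}\|\kappa\|_{L^2(\mathbb R_+^k)}$ in absolute value. Therefore
$$\|\kappa\|_{L^2(\mathbb R_+^k)}\ge(B^2/\gamma)^{k/2}e^{-O(k\sqrt J)}.$$

Since $H_\mu\succeq2\gamma I$, we have $|\kappa(u)|\le B^ke^{-2\gamma\sum_ju_j}$. The norm of $\kappa$ on $\{\sum_ju_j>1\}$ is thus at most $(B^2/\gamma)^{k/2}e^{-\gamma}$, which is negligible by (6.1). Finally, $(B^2/\gamma)^{k/2}=(10L\zeta)^{-k/2}=e^{-(\vartheta/2+o(1))\ell}$. This proves the first claim.

*The fourth moment.* Apply hypercontractivity at each level:
$$\|\nu_\omega\|_4\le\sum_{n\le2k}3^{n/2}\|\nu_\omega\|_2+\sum_{n>2k}\frac{(3B^2)^{n/2}}{\sqrt{n!}}\le3^{k+1}\|\nu_\omega\|_2+\Big(\frac{3eB^2}{2k}\Big)^k.$$
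The last term is $e^{-(\vartheta+o(1))\ell}\le\delta_0\le\|\nu_\omega\|_2$. ∎

### C.2 Proof of Lemma 6.2

Take $t=1$, and let $\iota$ be the indicator of position $2k+1$. By Bayes' formula, the expectation in the lemma equals $\sum_{z\in E}\int|C_z|/\rho_\circ\,d\mathbb W$, where
$$C_z=\mathbb E[\mathbf 1\{Z_0=z\}f(Z_1)\mathcal E]\;\rho_\circ-\mathbb E[\mathbf 1\{Z_0=z\}\iota(Z_1)\mathcal E]\;\mathbb E[f(Z_1)\mathcal E].$$
With an independent copy $Z'$ and its exponential $\mathcal E'$,
$$C_z=\mathbb E\big[\mathbf 1\{Z_0=z\}\,\Psi(Z_1,Z_1')\,\mathcal E\mathcal E'\big],\qquad\Psi=f\otimes\iota-\iota\otimes f.$$
The function $\Psi$ is antisymmetric and bounded by 2.

Square this identity using four independent copies. The $\mathbb W$-integral of the product of their exponentials is $\exp\int_0^1v\,ds$, where $v(z^1,\dots,z^4)=\sum_{i<j}h(z^i)h(z^j)\le6B^2$. Let $\mathcal A$ be the generator of the four copies. The Feynman–Kac formula gives
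$$\|C_z\|_2^2=\big\langle\mathbf 1\{z^1=z^3=z\},\ e^{\mathcal A+v}(\Psi\otimes\Psi)\big\rangle_{\mathsf m^{\otimes4}}.$$
The self-adjoint operator $\mathcal A+v$ preserves the functions that are antisymmetric in $(z^1,z^2)$. Those functions are orthogonal to constants, and $\mathcal A$ has spectral gap at least $\gamma$. Hence $\|C_z\|_2^2\le4e^{-\gamma+6B^2}$.

By Cauchy–Schwarz and (6.1), the sum is at most
$$2|E|\,e^{-\gamma/2+3B^2}\|1/\rho_\circ\|_2\le e^{-5\ell+o(\ell)}\le T^{-2}.\qquad∎$$

### C.3 Proof of Lemma 6.3

Given $Z_t=(2k+1,\sigma,w)$, the law of $Y_t^+$ depends only on $w$ and $s=\sigma_k$. Call it $\mathbb Q_{w,s}$. We first show that
$$d\mathbb Q_{w,s}=(1+s\phi_w)\,d\mathbb Q,\qquad|\phi_w|\le\tfrac12,\tag{C.2}$$
for a law $\mathbb Q$ that does not depend on $w$.

*The type does not affect the law of the observations.* Start at position $2k+1$ with type $w$ and uniform bits. Let $\tau$ be the first time that transition (a) occurs or position 1 is reached. Up to $\tau$, we can realize the bits as $\chi\sigma^0$. Here $\sigma^0$ evolves without transitions (c), and the sign $\chi$ changes at each such transition.

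The law of the positions and of $\sigma^0$ does not depend on $w$, and it is invariant under negating the entire path $\sigma^0$. Given the positions, $\chi$ is independent of $\sigma^0$. Before $\tau$ the signal is even in the bits, so it does not involve $\chi$. Given the positions and this signal, $\sigma^0_\tau$ has a symmetric law, which multiplication by $\chi_\tau$ preserves. The type is resampled at $\tau$.

By the strong Markov property, the law of the whole signal does not depend on $w$. Thus $\mathbb Q=\frac12(\mathbb Q_{w,+}+\mathbb Q_{w,-})$ does not depend on $w$.

For $s=\pm1$, the laws of the state after the first transition are within a factor 3 of each other, because (b) resamples $\sigma_k$ with probability at least $1/2$. The signal vanishes until that transition. Hence $\mathbb Q_{w,\pm}\le3\,\mathbb Q_{w,\mp}$, which proves (C.2).

*Combining past and future.* Let $\mathcal P=\sigma(Z_{t-1},Y_t,I_t)$, and let $w_t$ denote the type of $Z_t$. Put
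$$G=\mathbb E[g_\omega(Z_t)\mid\mathcal P],\qquad F(y)=\mathbb E[I_t\,\omega_{w_t}\phi_{w_t}(y)\mid\mathcal P],\qquad\bar\phi(y)=\frac1{D_0}\sum_w\omega_w\phi_w(y).$$
On $\{I_t=0\}$, the variables $U_t$, $G$ and $F$ vanish. On $\{I_t=1\}$, the conditional density of $Y_t^+$ given $\mathcal P$, with respect to $\mathbb Q$, lies in $[1/2,3/2]$. By Bayes' formula, $U_t$ equals $G+F(Y_t^+)$ divided by this density. Therefore
$$\mathbb EU_t^2\le12\Big(\mathbb EG^2+\int\mathbb EF(y)^2\,d\mathbb Q(y)\Big).\tag{C.3}$$

Let $Y_t^-=(X_t-X_{t-s})_{s\ge0}$. By reversibility, $(Z_t,Y_t^-)$ and $(Z_t,Y_t^+)$ have the same law. By (C.2), the type is therefore uniform given $Y_t$ and $I_t=1$. Applying Lemma 6.2 for each fixed $y$ gives
$$\mathbb EF(y)^2\le\mathbb E[I_t]\,\bar\phi(y)^2+2T^{-2}.$$
Reversibility, Jensen's inequality and the Markov property also give
$$\mathbb E[I_t]\int\bar\phi^2d\mathbb Q=\mathbb E\big[\mathbb E[g_\omega(Z_t)\mid Y_t^+,I_t]^2\big]=\mathbb E\big[\mathbb E[g_\omega(Z_t)\mid Y_t^-,I_t]^2\big]\le\mathbb EG^2.$$
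Finally, Lemma 6.2 with $f=g_\omega$ gives $\mathbb EG^2\le\int\nu_\omega^2/\rho_\circ\,d\mathbb W+2T^{-2}$. Substituting these bounds in (C.3) proves the lemma. ∎

### C.4 Proof of Theorem 6.2

Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$. Put $n=\lfloor T^{1/(2\alpha+1)}\rfloor$, $\delta=c/\sqrt T$ and $e_i(s)=\sqrt n\,\varphi(ns-i+1)$ for $i\in[n]$. Let $\xi_1,\dots,\xi_n$ and $\sigma_1,\sigma_2,\dots$ be independent uniform signs. The vector $\xi$ indexes the environment. In the first coordinate, set
$$h_{t-1+s}=\delta\sigma_t\sum_i\xi_ie_i(s),\qquad0<s\le1.$$
Let $r_t(1)=\sigma_t$, and let all other rewards be zero. The $C^\alpha$ norm of $h$ is at most $C\delta n^{\alpha+1/2}\le B$ for a small enough constant $c\le1/6$.

The sufficient statistic of the interval $(t-1,t]$ is $y_t=\delta\sigma_t\xi+N_t$, where $N_t$ is standard normal in $\mathbb R^n$. The policy that plays action 1 when $\langle\xi,y_t\rangle>0$ earns $\mathbb P(0<N(0,1)<\delta\sqrt n)\ge\delta\sqrt n/3$ per round.

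Give the learner all earlier pairs $(y_s,\sigma_s)$. Conditionally on them, the $\xi_i$ are independent, with means $\hat\xi_i$. The information about each $\xi_i$ is at most $T\delta^2/2$, so Pinsker's inequality gives $\mathbb E\hat\xi_i^2\le c^2$.

Given also $\sigma_t=\pm1$, the vector $y_t$ has density $\prod_i\big(1\pm\hat\xi_i\tanh(\delta y_i)\big)$ with respect to the product of the mixtures $\frac12N(\delta,1)+\frac12N(-\delta,1)$. Each of these two laws has relative entropy at most $\delta^2(1+\delta^2)|\hat\xi|^2\le2\delta^2|\hat\xi|^2$ with respect to that product. Each is therefore within total variation $\delta|\hat\xi|$ of it.

The learner thus earns at most $\delta\,\mathbb E|\hat\xi|\le c\delta\sqrt n$ per round. For some $\xi$, the regret is at least $(T-L+1)\delta\sqrt n/6$, which has order $T^{(\alpha+1)/(2\alpha+1)}$.

For $\alpha=0$ this is linear in $T$. For each fixed $\xi$, the environment satisfies Assumption 2.1(i) and (ii) with the Markov process $Z_s=(s-\lceil s\rceil,\sigma_{\lceil s\rceil})$. This proves the last claim. ∎
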